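\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\textbf{A maximum principle with a sharp quadratic margin for optimal
control of linear stochastic partial differential equations}}
\end{center}
\begin{center}
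Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the optimal control of the equation
\[
dx=\big(A(t)x+a(t,u)x+b(t,u)\big)\,dt+\big[\ip{\sigma(t,u)}{x}+g(t,u)\big]\,dM(t)
\]
in a Hilbert space. The operator $A$ is random and coercive, the other
coefficients are bounded, $M$ is a continuous martingale with bounded
covariance, the cost is affine in the state, and the control domain need not
be convex. An optimal control is known to maximize the Hamiltonian. We prove
that it does so with a margin: the expected time during which a competing
control value comes within $\eta$ of the maximum is $O(\eta^2)$. This holds for
competitors whose effect on the noise is uniformly non-orthogonal to their
effect on the state gradient of the Hamiltonian, provided that the latter
effect stays in a compact set and their effects on the drift and the noise stay
bounded. The exponent $2$ is sharp.

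If all competitors are of this kind, then the maximum condition together with
the same estimate, taken conditionally at stopping times and with a small
constant, is sufficient for optimality. For smooth nonlinear equations in
finite dimensions we prove the margin estimate in Peng's maximum principle, on
sets where the adjoint processes are bounded.
\end{abstract}

\section{Introduction}\label{sec1}
This paper concerns the controlled stochastic partial differential equation
(SPDE)
\begin{equation}\label{spde}
\left\{\begin{aligned}
dx(t)&=\big(A(t)x(t)+a(t,u(t))x(t)+b(t,u(t))\big)\,dt\\
&\qquad+\big[\ip{\sigma(t,u(t))}{x(t)}+g(t,u(t))\big]\,dM(t),\qquad 0\le t\le T,\\
x(0)&=x_0\in K,
\end{aligned}\right.
\end{equation}
posed in a Gelfand triple $(V,K,V')$. Here $A$ is a random coercive operator,
$M$ is a continuous $K$-valued martingale, and $a,b,\sigma,g$ are bounded and
predictable. The control takes values in a possibly nonconvex set $U$ and is
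chosen to minimize
\begin{equation}\label{cost}
J(u)=\Ex\Big[\int_0^T\big(f(t,u(t))+\ip{\ell(t,u(t))}{x^u(t)}\big)\,dt
+\ip{G}{x^u(T)}\Big].
\end{equation}
Let $u^*$ be optimal, and let $\gamma(t,v)$ be the Hamiltonian at $u^*(t)$ minus
the Hamiltonian at $v$, both evaluated along the optimal state and its adjoint.
Al-Hussein \cite[Theorem~5.1]{Alh12} proved, for $f=0$, the maximum principle
\begin{equation}\label{mp}
\gamma(t,v)\ge0\quad\text{for all }v\in U,\ \text{for a.e. }(t,\omega).
\end{equation}
Linear SPDEs with Wiener noise had been treated by Zhou \cite{Zhou93}.

Subsequent work has followed two lines. The first enlarges the class of
equations. Peng's general maximum principle \cite{Peng90} was extended to
nonlinear equations in infinite dimensions by Du and Meng \cite{DM13}, Fuhrman,
Hu and Tessitore \cite{FHT13}, L\"u and Zhang \cite{LZ14}, and Stannat and
Wessels \cite{SW21}. Recent contributions include Hu, Liu and Tang \cite{HLT26}
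on controls with a finite variation part, and Ma, Meng and Tang \cite{MMT26} on
jump diffusions. When the equation and the cost are affine in the state, the
second adjoint process vanishes, and the maximum conditions of these papers
reduce to \eqref{mp}. The second line adds conditions of second order; see
Bonnans and Silva \cite{BS12}, Zhang and Zhang \cite{ZZ15,ZZ17}, Frankowska,
Zhang and Zhang \cite{FZZ17}, and L\"u, Zhang and Zhang \cite{LZZ18}. These
necessary conditions concern singular controls or critical directions, for
which the first order condition is an equality. They give no information when,
for instance, $U$ is finite and the Hamiltonian has a unique maximizer.

We show that optimality also limits how often \eqref{mp} can be \emph{close} to
an equality. Let $D(t,v)$ be the change in the noise coefficient, and $S(t,v)$
the change in the state gradient of the Hamiltonian, when $u^*(t)$ is replaced
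by $v$. Call $v$ a competitor at time $t$ if $|D(t,v)^*S(t,v)|$ is at least a
fixed positive number, $S(t,v)$ lies in a fixed compact set, and the changes in
the drift and the noise obey a fixed bound. Our main result,
Theorem~\ref{main}, implies that there is a constant $\nu$ with
\begin{equation}\label{intro}
\Ex\,\mathrm{meas}\big\{t:\ \gamma(t,v)\le\eta\text{ for some competitor }v\big\}
\le\nu\eta^2\qquad\text{for all }\eta>0.
\end{equation}
The theorem gives this estimate conditionally at every stopping time, and it
allows $D$ and $S$ to come from two different control values. The hypotheses on
the equation are those of \cite{Alh12}. No regularity in $t$, $\omega$ or $v$
is imposed on the coefficients or on $u^*$ beyond measurability.

Bounds on the measure of the set where a switching function is small are
familiar in deterministic bang-bang control. There they are \emph{assumed}, in
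order to obtain sufficient conditions and error estimates; see
\cite{CWW18,QW17}. The new point here is that control of the noise makes such a
bound \emph{necessary}. We know of no earlier necessary condition of this type.
The exponent $2$ cannot be increased, and compactness cannot be replaced by
boundedness. If every $v\ne u^*(t)$ is a competitor, there is also a converse:
given \eqref{mp}, a conditional bound $O(\eta^2)$ is necessary for local
optimality and a conditional bound $o(\eta^2)$ is sufficient. If in addition
$U$ has two points, an optimal control cannot switch on an interval where its
switching function is an It\^o process with bounded coefficients.

Section~\ref{sec2} fixes the notation, Section~\ref{sec3} states the problem,
and Section~\ref{sec4} introduces the adjoint equation and the quantities built
from it. The main theorem is proved in Section~\ref{sec5}. Section~\ref{sec6}
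contains the converse, the result on switching and the examples. In
Section~\ref{sec7} we obtain the corresponding strengthening of Peng's theorem
for smooth nonlinear equations in finite dimensions.

\section{Basic definitions and notation}\label{sec2}
The space $(\Omega,\cF,\{\cF_t\},\Pb)$ satisfies the usual conditions. As in
\cite{Alh12}, all its square integrable martingales are assumed to have
continuous versions. We write $\mathcal P$ for the predictable $\sigma$-algebra,
and ``a.e.'' refers to $dt\otimes\Pb$. For $E\in\mathcal P$ we put
\[
|E|=\int_0^T\one_E(t)\,dt,\qquad \int_E\phi\,dt=\int_0^T\one_E(t)\phi(t)\,dt .
\]
Both are random variables.

The separable Hilbert space $V$ is densely and continuously embedded in the
Hilbert space $K$. The norm of $K$ is $|\cdot|$, and $\ip{\cdot}{\cdot}$ denotes
both its inner product and the duality between $V'$ and $V$. The space $L_2(K)$
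of Hilbert--Schmidt operators has inner product $\ip{\cdot}{\cdot}_2$ and norm
$\|\cdot\|_2$. We denote by $L^2_\cF(0,T;X)$ the square integrable predictable
processes with values in $X$, and by $\mathcal M^{2,c}$ the square integrable
continuous martingales in $K$.

The noise $M\in\mathcal M^{2,c}$ has angle process $\int_0^t\cQ(s)\,ds$. The
process $\cQ(\cdot)$ is predictable, symmetric, positive definite, and dominated
by a fixed nuclear operator $\bar\cQ$. Let $\Lambda^2=\Lambda^2(K;\mathcal P,M)$
be the space of stochastic integrands of \cite{MP80}. For $\Phi\in\Lambda^2$ and
$e\in K$, the real martingale $\ip{e}{\int_0^t\Phi\,dM}$ has quadratic variation
\begin{equation}\label{qv}
\int_0^t\big|\big(\Phi(s)\cQ^{1/2}(s)\big)^*e\big|^2\,ds .
\end{equation}
A martingale $N\in\mathcal M^{2,c}$ is \emph{very strongly orthogonal} to $M$ if
$M\otimes N$ is a martingale.

We use two standard results. The first is It\^o's formula \cite{GK82}. Suppose
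that $x\in L^2_\cF(0,T;V)$, $\Ex|x(0)|^2<\infty$ and $dx=\phi\,dt+dm$, with
$\phi\in L^2_\cF(0,T;V')$ and $m\in\mathcal M^{2,c}$. Then $x$ has a version
that is continuous in $K$, $\Ex\sup_t|x(t)|^2<\infty$, and
\[
d|x|^2=2\ip{\phi}{x}\,dt+2\ip{x}{dm}+d\langle m\rangle .
\]
The second is measurable selection \cite[Theorems III.22 and III.23]{CV77}. Let
$X$ be a Borel subset of a Polish space and let
$\mathcal A\in\mathcal P\otimes\mathcal B(X)$. The projection of $\mathcal A$ on
$[0,T]\times\Omega$ is predictable up to a null set, and there is a predictable
$X$-valued process $v$ such that $(t,\omega,v(t,\omega))\in\mathcal A$ a.e.\ on
this projection.

\section{Statement of the control problem}\label{sec3}
Let $U$ be a nonempty Borel subset of a separable Hilbert space $\mathcal O$
(for arbitrary subsets see Remark~\ref{rem}). The set $\Uad$ of \emph{admissible
controls} consists of the $U$-valued elements of $L^2_\cF(0,T;\mathcal O)$. We
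fix $x_0,G\in K$ and assume the following.

\begin{itemize}
\item[(i)] $A(t,\omega)\in L(V;V')$ is predictable, and there are
$\alpha,\lambda,k_1>0$ such that
\[
2\ip{A(t,\omega)y}{y}+\alpha|y|_V^2\le\lambda|y|^2,\qquad
|A(t,\omega)y|_{V'}\le k_1|y|_V\qquad(y\in V).
\]
\item[(ii)] The real mapping $a$, the $K$-valued mappings $b,\sigma,\ell$ and
the $L_2(K)$-valued mapping $g(t,v)\cQ^{1/2}(t)$ are bounded and
$\mathcal P\otimes\mathcal B(\mathcal O)$-measurable, and
$g(\cdot,u(\cdot))\in\Lambda^2$ for $u\in\Uad$.
\item[(iii)] The real mapping $f$ is
$\mathcal P\otimes\mathcal B(\mathcal O)$-measurable, and
$|f(t,v)|\le\bar f(t)$ for a process $\bar f$ with $\Ex\int_0^T\bar f\,dt<\infty$.
\end{itemize}
The problem of \cite{Alh12} is the case $f=0$. We abbreviate
\begin{gather*}
B(t,x,v)=a(t,v)x+b(t,v),\qquad
\Sigma(t,x,v)=\ip{\sigma(t,v)}{x}\,\mathrm{id}_K+g(t,v),\\
L(t,x,v)=f(t,v)+\ip{\ell(t,v)}{x}.
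\end{gather*}
Under (i) and (ii), equation \eqref{spde} has a unique solution
$x^u\in L^2_\cF(0,T;V)$ for each $u\in\Uad$; see \cite{Gy82}.

\begin{defn}
A control $u^*\in\Uad$ is \emph{locally optimal with radius} $h_0>0$ if
$J(u^*)\le J(u)$ for every $u\in\Uad$ with $|\{u\ne u^*\}|\le h_0$ a.s. It is
\emph{optimal} if this holds with $h_0=T$.
\end{defn}

By the \emph{data} we mean $T$, $\mathrm{tr}\,\bar\cQ$, the norm of the embedding
$V\subset K$, and the bounds in (i) and (ii). Constants denoted by $C$ depend
only on the data, and constants $C_R$ may also depend on a parameter $R$. Their
values may change from line to line.

\section{Adjoint equation}\label{sec4}
For $x,y\in K$, $v\in U$ and $Z\in L_2(K)$, the \emph{Hamiltonian} is
\[
H(t,x,v,y,Z)=-L(t,x,v)-\ip{B(t,x,v)}{y}-\ip{\Sigma(t,x,v)\cQ^{1/2}(t)}{Z}_2 .
\]
It is affine in $x$, with gradient
\[
\nabla_xH(t,v,y,Z)=-\ell(t,v)-a(t,v)y-\ip{\cQ^{1/2}(t)}{Z}_2\,\sigma(t,v).
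\]
Fix $u^*\in\Uad$, not necessarily optimal, and let $x^*=x^{u^*}$. Its adjoint
equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dy&=-\big[A^*(t)y-\nabla_xH(t,u^*(t),y,z\cQ^{1/2}(t))\big]\,dt+z\,dM+dN,\\
y(T)&=G.
\end{aligned}\right.
\end{equation}
The following result is due to Al-Hussein \cite{Alh09}; see also
\cite[Theorem~4.1]{Alh12}.

\begin{thm}
Under {\rm(i)} and {\rm(ii)}, equation \eqref{adj} has a unique solution
$(y^*,z^*,N^*)$ in $L^2_\cF(0,T;V)\times\Lambda^2\times\mathcal M^{2,c}$ such
that $N^*(0)=0$ and $N^*$ is very strongly orthogonal to $M$.
\end{thm}

Put $Z^*=z^*\cQ^{1/2}$. The effects of replacing $u^*(t)$ by $v$ are measured by
\begin{equation}\label{quant}
\begin{aligned}
\gamma(t,v)&=H(t,x^*(t),u^*(t),y^*(t),Z^*(t))-H(t,x^*(t),v,y^*(t),Z^*(t)),\\
S(t,v)&=\nabla_xH(t,v,y^*(t),Z^*(t))-\nabla_xH(t,u^*(t),y^*(t),Z^*(t)),\\
\beta(t,v)&=B(t,x^*(t),v)-B(t,x^*(t),u^*(t)),\\
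\Delta(t,v)&=\Sigma(t,x^*(t),v)-\Sigma(t,x^*(t),u^*(t)),\qquad
D(t,v)=\Delta(t,v)\cQ^{1/2}(t).
\end{aligned}
\end{equation}
All of these vanish at $v=u^*(t)$.

\begin{defn}\label{linked}
Let $R\ge1$, and let $\cC$ be a compact subset of $\{e\in K:|e|\le R\}$. A pair
$(v,w)\in U^2$ is \emph{linked} at $(t,\omega)$ if
\[
|D(t,v)^*S(t,w)|\ge1/R
\]
and, for both $v'=v$ and $v'=w$,
\[
S(t,v')\in\cC,\qquad|\beta(t,v')|\le R,\qquad\|D(t,v')\|_2\le R.
\]
With $\inf\emptyset=\infty$, we set
\[
\rho(t)=\inf\big\{\max\{\gamma(t,v),\gamma(t,w)\}:\ (v,w)\text{ is linked at }
(t,\omega)\big\}.
\]
\end{defn}

Each set $\{\rho<\eta\}$ is a projection of the kind described in
Section~\ref{sec2}. Hence $\rho$ agrees a.e.\ with a predictable process, and we
use this version. The competitors of the Introduction are the values $v$ for
which $(v,v)$ is linked.

\begin{defn}
A predictable process $r$ with values in $[0,\infty]$ satisfies the \emph{margin
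estimate with constant $\nu>0$ at level $\eta>0$} if, for every stopping time
$\tau\le T$,
\begin{equation}\label{margin}
\Ex\Big[\int_\tau^T\one_{\{r(t)\le\eta\}}\,dt\ \Big|\ \cF_\tau\Big]\le\nu\eta^2
\quad\text{a.s.}
\end{equation}
\end{defn}

\section{Main results}\label{sec5}
We first indicate the origin of the tools used in this section. The proof starts
from an exact formula for the increment of the cost. Such formulas go back to
Rozonoer \cite{Roz59}; for stochastic versions see \cite{MMT26} and its
references. For a spike of length $\varepsilon$ the formula contains a term of
order $\varepsilon^{3/2}$. Zhang and Zhang \cite[Section~3.2]{ZZ15} identified
this term as the obstacle to pointwise second order conditions. We shall give
it a definite sign, by perturbing the noise first and continuing the
perturbation only when the outcome is favourable. The same mechanism makes
exploration valuable in bandit problems; compare \cite{Kar84}. The set on which
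$\gamma$ is small is random and may contain no interval, so the variation is
built in the time scale of that set.

\begin{thm}\label{main}
Suppose {\rm(i)--(iii)}, and let $u^*$ be locally optimal with radius $h_0$.
Then the maximum condition \eqref{mp} holds. Moreover, for every $(\cC,R)$ as in
Definition~\ref{linked} there is a constant $\nu$, depending only on $\cC$ (as a
subset of the Gelfand triple), $R$, $h_0$ and the data, with the following
properties.
\begin{itemize}
\item[\rm(a)] For every $\eta>0$ and every stopping time $\tau\le T$,
\[
\Ex\Big[\int_\tau^T\one_{\{\rho(t)\le\eta\}}\,dt\ \Big|\ \cF_\tau\Big]
\le\nu\eta^2\quad\text{a.s.}
\]
\item[\rm(b)] $\Ex\int_0^T\rho(t)^{-p}\,dt<\infty$ for $0<p<2$.
\item[\rm(c)] For every $u\in\Uad$, with $F_u$ the set on which $(u(t),u(t))$ is
linked,
\[
\Ex\int_0^T\gamma(t,u(t))\,dt\ \ge\ \frac1{3\sqrt\nu}\;\Ex\,|F_u|^{3/2}.
\]
\end{itemize}
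\end{thm}

The proof is divided into five lemmas, in which (i)--(iii) are assumed. For
$u\in\Uad$ put $\xi=x^u-x^*$ and $\bar\xi(t)=\sup_{s\le t}|\xi(s)|$. Then
$\xi(0)=0$ and
\begin{equation}\label{xi}
d\xi=\big(A\xi+\beta(t,u)+\phi\big)\,dt+\big(\Delta(t,u)+\Psi\big)\,dM,
\qquad|\phi|+\|\Psi\cQ^{1/2}\|_2\le C|\xi|,
\end{equation}
where $\phi=B(t,x^u,u)-B(t,x^*,u)$ and $\Psi=\Sigma(t,x^u,u)-\Sigma(t,x^*,u)$.
We also put
\[
\mu(t)=\int_0^t\Delta(s,u(s))\,dM(s).
\]
Let $I\subset[0,T]$ be an interval of length at most $h\le T$, and let
$F\subset I\times\Omega$ be predictable. We call $u\in\Uad$ an
\emph{$(R,h)$-variation on $F$} if $u=u^*$ off $F$, and $|\beta(t,u(t))|\le R$
and $\|D(t,u(t))\|_2\le R$ a.e.\ on $F$.

\begin{lem}\label{lem1}
Let $u$ be an $(R,h)$-variation on $F$. For $2\le p\le4$ and $e\in V$,
\begin{gather}
\Ex\,\bar\xi(T)^p\le C_R\,\Ex|F|^{p/2},\qquad
\Ex\int_0^T|\xi|_V^2\,dt\le C_R\,\Ex|F|,\label{est1}\\
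\Ex\sup_{t\in I}\ip{e}{\xi(t)-\mu(t)}^2\le C_R\,h\,|e|_V^2\,\Ex|F|.\label{est2}
\end{gather}
\end{lem}

\begin{proof}
It\^o's formula, (i) and \eqref{xi} give
\begin{equation}\label{energy}
|\xi(t)|^2+\alpha\int_0^t|\xi|_V^2\,ds\le C\int_0^t|\xi|^2\,ds+C_R|F|+2m(t),
\end{equation}
where $m=\int_0^\cdot\ip{\xi}{(\Delta+\Psi)\,dM}$ satisfies
\[
\langle m\rangle_t\le\bar\xi(t)^2\Big(C\int_0^t|\xi|^2\,ds+C_R|F|\Big).
\]
Let $\tau_n$ be the first time at which $|\xi|$ reaches $n$. Take the supremum
in \eqref{energy} up to $t\wedge\tau_n$ and raise it to the power $p/2$. The
inequalities of Burkholder--Davis--Gundy and Young yield
\[
\Ex\,\bar\xi(t\wedge\tau_n)^p\le\tfrac12\Ex\,\bar\xi(t\wedge\tau_n)^p
+C\int_0^t\Ex\,\bar\xi(s\wedge\tau_n)^p\,ds+C_R\Ex|F|^{p/2}.
\]
Gronwall's inequality and Fatou's lemma prove the first bound in \eqref{est1}.
In particular $m$ is a martingale, and the second bound follows on taking
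expectations in \eqref{energy}.

Let $t_0$ be the left end of $I$. Both $\xi$ and $\mu$ vanish on $[0,t_0]$, so
for $t\in I$
\[
\ip{e}{\xi(t)-\mu(t)}=\int_{t_0}^t\ip{A\xi+\beta+\phi}{e}\,ds
+\Big\langle e,\int_{t_0}^t\Psi\,dM\Big\rangle .
\]
The square of the first term is at most
$Ch|e|_V^2\big(\int_0^T|\xi|_V^2\,ds+R^2|F|\big)$. By Doob's inequality, the
supremum over $I$ of the square of the second term has expectation at most
$Ch|e|^2\,\Ex\,\bar\xi(T)^2$. Now \eqref{est1} gives \eqref{est2}.
\end{proof}

\begin{lem}\label{lem2}
For every $u\in\Uad$,
\begin{equation}\label{incr}
J(u)-J(u^*)=\Ex\int_0^T\big(\gamma(t,u(t))-\ip{S(t,u(t))}{\xi(t)}\big)\,dt .
\end{equation}
\end{lem}

\begin{proof}
Apply It\^o's formula, in polarized form, to $\ip{y^*}{\xi}$. The terms with $A$
and $A^*$ cancel, and $N^*$ has zero covariation with integrals against $M$. The
stochastic integrals have mean zero because $\sup_t|y^*(t)|$ and $\bar\xi(T)$ are
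square integrable. Omitting the arguments $t,y^*,Z^*$, we obtain
\begin{align*}
\Ex\ip{G}{\xi(T)}=\Ex\int_0^T\Big(&\ip{\nabla_xH(u^*)}{\xi}
+\ip{B(x^u,u)-B(x^*,u^*)}{y^*}\\
&+\ip{(\Sigma(x^u,u)-\Sigma(x^*,u^*))\cQ^{1/2}}{Z^*}_2\Big)\,dt .
\end{align*}
Adding the difference of the running costs gives
\[
J(u)-J(u^*)=\Ex\int_0^T\big(H(x^*,u^*)-H(x^u,u)+\ip{\nabla_xH(u^*)}{\xi}\big)\,dt .
\]
Since $H(x^u,u)=H(x^*,u)+\ip{\nabla_xH(u)}{\xi}$, this is \eqref{incr}.
\end{proof}

For the rest of this section $u^*$ is locally optimal with radius $h_0$, and we
may assume $h_0\le T$. By Lemma~\ref{lem2}, every $(R,h)$-variation $u$ on $F$
with $h\le h_0$ satisfies
\begin{equation}\label{var}
\Ex\int_F\ip{S(t,u)}{\xi}\,dt\le\Ex\int_F\gamma(t,u)\,dt+C_R\,\Ex|F|^2 .
\end{equation}
The last term is superfluous here. We keep it so that the proofs below, which
use only \eqref{xi} and \eqref{var}, also apply in Section~\ref{sec7}.

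\begin{lem}\label{lem3}
The maximum condition \eqref{mp} holds.
\end{lem}

\begin{proof}
Suppose it fails. By measurable selection there are a predictable $U$-valued
process $v$, a number $R\ge1$ and a predictable set $E$ with $\Ex|E|>0$ such
that, on $E$, we have $\gamma(t,v)\le-1/R$ and the norms of $v$, $S(t,v)$,
$\beta(t,v)$ and $D(t,v)$ are at most $R$. For each $h\le h_0$ there is an
interval $I$ of length at most $h$ such that $F=E\cap(I\times\Omega)$ has
$\Ex|F|>0$. Let $u=v$ on $F$ and $u=u^*$ elsewhere. Since $|F|^2\le h|F|$,
\eqref{var} and \eqref{est1} give
\[
R^{-1}\Ex|F|\le R\big(\Ex|F|^2\big)^{1/2}\big(\Ex\,\bar\xi(T)^2\big)^{1/2}
+C_R\Ex|F|^2\le C_R\sqrt h\;\Ex|F| .
\]
This is impossible for small $h$.
\end{proof}

The next lemma is the central step.

\begin{lem}\label{lem4}
There are $\delta,\nu_1>0$, depending only on $R$ and the data, with the
following property. Let $e_1,e_2\in V$, and let $0<h\le h_0$ satisfy
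\begin{equation}\label{hsmall}
\sqrt h\,\big(1+|e_1|_V+|e_2|_V\big)\le\delta .
\end{equation}
Let $I$ be an interval of length at most $h$, let $E\subset I\times\Omega$ be
predictable, and let $v,w\in\Uad$ and $\eta>0$. Suppose that on $E$ the pair
$(v(t),w(t))$ is linked and
\[
\gamma(t,v)\le\eta,\quad\gamma(t,w)\le\eta,\quad
|S(t,v)-e_1|\le\delta,\quad|S(t,w)-e_2|\le\delta .
\]
Then $\Ex|E|\le\nu_1\eta^2\,\Pb(|E|>0)$.
\end{lem}

\begin{proof}
We require from the start that $\delta\le1/(2R^2)$. We may assume that $E$ is
nonempty. Then $|e_1|,|e_2|\le2R$, and on $E$
\begin{equation}\label{Dbounds}
|D(t,v)^*e_2|\ge\frac1{2R},\qquad
|D(t,v)^*e_i|\le2R^2,\qquad|D(t,w)^*e_i|\le2R^2\qquad(i=1,2).
\end{equation}

\emph{Step 1: the variation.} Let $\theta>0$, to be chosen in Step~5. Put
$q(t)=\int_0^t\one_E\,ds$ and cut $E$ into the predictable blocks
\[
E_j=E\cap\{j\theta<q(t)\le(j+1)\theta\},\qquad j=0,1,\dots
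\]
Then $|E_j|=\min\{\theta,(|E|-j\theta)^+\}$. In particular
$|E_{j+1}|\le|E_j|\le\theta$ and $\sum_j|E_j|=|E|$.

Fix $j$ such that $m_j:=\Ex|E_j|>0$, and let
$\tau=\inf\{t:q(t)>(j+1)\theta\}\wedge T$. We have $t\le\tau$ on $E_j$ and
$t>\tau$ on $E_{j+1}$. Hence
\[
X=\Big\langle e_2,\int_0^T\one_{E_j}\Delta(t,v)\,dM\Big\rangle
\]
is $\cF_\tau$-measurable, and the set $E'=E_{j+1}\cap\{X>0\}$ is predictable.
Define
\[
u=v\ \text{ on }E_j,\qquad u=w\ \text{ on }E',\qquad u=u^*\ \text{ elsewhere}.
\]
This is an $(R,h)$-variation on $F=E_j\cup E'$. We have $|F|\le2|E_j|$ and
$|F|\le\min\{2\theta,h\}\le\sqrt{2\theta h}$, so
\begin{equation}\label{Fbounds}
\Ex|F|\le2m_j,\qquad\Ex|F|^2\le4\theta m_j,\qquad\Ex|F|^2\le3\sqrt{\theta h}\,m_j .
\end{equation}

\emph{Step 2: reduction to martingales.} Put
\[
\Theta=\Ex\int_{E_j}\ip{e_1}{\mu(t)}\,dt+\Ex\int_{E'}\ip{e_2}{\mu(t)}\,dt .
\]
On $E_j$ with $i=1$, and on $E'$ with $i=2$, we have
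\[
\big|\ip{S(t,u)}{\xi(t)}-\ip{e_i}{\mu(t)}\big|\le\delta\,\bar\xi(T)
+\sum_{k=1}^2\sup_{s\in I}|\ip{e_k}{\xi(s)-\mu(s)}| .
\]
By Lemma~\ref{lem1} and \eqref{hsmall}, the right side has $L^2(\Omega)$ norm at
most $C_R\delta\sqrt{m_j}$. The Cauchy--Schwarz inequality and \eqref{Fbounds}
show that $\Theta$ differs from the left side of \eqref{var} by at most
$C_R\delta\sqrt\theta\,m_j$. On the right side of \eqref{var} we use
$\gamma\le\eta$, \eqref{Fbounds} and $\sqrt h\le\delta$. This gives
\begin{equation}\label{upper}
\Theta\le2\eta\,m_j+C_1\delta\sqrt\theta\,m_j ,
\end{equation}
where $C_1>0$ depends only on $R$ and the data.

\emph{Step 3: a lower bound for $\Theta$.} Let
\[
X_1=\Big\langle e_1,\int_0^T\one_{E_j}\Delta(t,v)\,dM\Big\rangle,\qquad
X_2=\Big\langle e_2,\int_0^T\one_{E'}\Delta(t,w)\,dM\Big\rangle .
\]
By \eqref{qv} and \eqref{Dbounds}, each of $X,X_1,X_2$ has mean zero and second
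moment at most $4R^4m_j$. We have $\ip{e_1}{\mu(t)}=\Ex[X_1|\cF_t]$ on
$\{t\le\tau\}$, and $\ip{e_2}{\mu(t)}=\Ex[X+X_2|\cF_t]$ for all $t$. Since $E_j$
and $E'$ are predictable, Fubini's theorem gives
\[
\Theta=\Ex\big[\,|E_j|X_1+|E'|(X+X_2)\big]
=\Ex\big[\,|E_j|X_1+|E_{j+1}|(X^++X_2)\big].
\]
In the last equality we used that $X_2=0$ a.s.\ on $\{X\le0\}$, because a
continuous martingale is constant on the event where its quadratic variation
vanishes.

Consider the random variable
\[
(|E_j|-\theta)X_1+(|E_{j+1}|-\theta)(X^++X_2).
\]
Its absolute value is at most $\theta(|X|+|X_1|+|X_2|)$. It vanishes on
$\{|E|\le j\theta\}$, where $X=X_1=X_2=0$ a.s. It also vanishes on
$\{|E|\ge(j+2)\theta\}$, where $|E_j|=|E_{j+1}|=\theta$. Put
\[
p_j=\Pb\big(j\theta<|E|<(j+2)\theta\big).
\]
Since $\Ex X_1=\Ex X_2=0$ and $\Ex X^+=\frac12\Ex|X|$, the Cauchy--Schwarz
inequality yields
\begin{equation}\label{lower}
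\Theta\ge\tfrac12\theta\,\Ex|X|-6R^2\theta\sqrt{m_jp_j}.
\end{equation}

\emph{Step 4: a lower bound for $\Ex|X|$.} By \eqref{qv}, \eqref{Dbounds} and
the Burkholder--Davis--Gundy inequality,
\[
\Ex X^2\ge\frac{m_j}{4R^2},\qquad\Ex X^4\le C_R\,\Ex|E_j|^2\le C_R\,\theta m_j .
\]
H\"older's inequality gives $\Ex X^2\le(\Ex|X|)^{2/3}(\Ex X^4)^{1/3}$. Hence
there is $c_0>0$, depending only on $R$, such that
\begin{equation}\label{absX}
\Ex|X|\ge8c_0\,m_j/\sqrt\theta .
\end{equation}

\emph{Step 5: summation over the blocks.} From \eqref{upper}, \eqref{lower} and
\eqref{absX},
\[
\big((4c_0-C_1\delta)\sqrt\theta-2\eta\big)\,m_j\le6R^2\theta\sqrt{m_jp_j}.
\]
Choose $\delta=\min\{1/(2R^2),c_0/C_1\}$ and $\theta=\eta^2/c_0^2$. The left
side is then at least $c_0\sqrt\theta\,m_j$, and therefore
\[
m_j\le36R^4c_0^{-4}\eta^2p_j .
\]
This also holds when $m_j=0$. Finally $\sum_jm_j=\Ex|E|$ and
$\sum_jp_j\le2\Pb(|E|>0)$, which proves the lemma with $\nu_1=72R^4c_0^{-4}$.
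\end{proof}

The last lemma is a conditional version of the passage from a measure condition
to a growth condition in deterministic bang-bang control; compare \cite{CWW18}.

\begin{lem}\label{lem5}
Let $0<\eta_0\le\infty$, and let $r$ satisfy the margin estimate with constant
$\nu$ at all levels $\eta<\eta_0$. If $F$ is predictable and
$|F|\le\nu\eta_0^2$ a.s., then
\[
\Ex\int_Fr(t)\,dt\ge\frac1{3\sqrt\nu}\;\Ex|F|^{3/2}.
\]
\end{lem}

\begin{proof}
Fix $\eta<\eta_0$ and let
$\tau=\inf\{t:\int_0^t\one_F\,ds>\nu\eta^2\}\wedge T$. The event
$\{|F|>\nu\eta^2\}$ equals $\{\tau<T\}$ and so belongs to $\cF_\tau$. On this
event the part of $F$ after $\tau$ has length $|F|-\nu\eta^2$. Thus
\eqref{margin} gives
\[
\Ex\,|F\cap\{r>\eta\}|\ge\Ex\big[(|F|-2\nu\eta^2)\one_{\{|F|>\nu\eta^2\}}\big].
\]
Integrate over $0<\eta<\eta_0$. Since $\sqrt{|F|/\nu}\le\eta_0$, we get
\[
\Ex\int_Fr\,dt\ge\Ex\int_0^{\sqrt{|F|/\nu}}\big(|F|-2\nu\eta^2\big)\,d\eta
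=\frac1{3\sqrt\nu}\;\Ex|F|^{3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The maximum condition is Lemma~\ref{lem3}. Take $\delta$ and $\nu_1$ from
Lemma~\ref{lem4}. Since $\cC$ is compact and $V$ is dense in $K$, there is a
finite set $\mathcal N\subset V$ such that every point of $\cC$ is within
distance $\delta$ of $\mathcal N$. Choose $h\le h_0$ so that \eqref{hsmall}
holds for all $e_1,e_2\in\mathcal N$, and put
$n_0=(\#\mathcal N)^2\lceil T/h\rceil$.

Fix $\eta>0$, a stopping time $\tau\le T$ and an event $\Omega_0\in\cF_\tau$.
The set
\[
E=\{(t,\omega):\ \omega\in\Omega_0,\ t>\tau(\omega),\ \rho(t,\omega)\le\eta\}
\]
is predictable. By measurable selection there are predictable $U$-valued
processes $v,w$ such that, a.e.\ on $E$, the pair $(v,w)$ is linked and
$\gamma(t,v),\gamma(t,w)\le2\eta$. Let $E^n$ be the subset of $E$ on which these
properties hold and $|v|_{\mathcal O},|w|_{\mathcal O}\le n$. Replacing $v$ and
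$w$ by $u^*$ off $E^n$ makes them admissible.

Split $E^n$ according to a partition of $[0,T]$ into $\lceil T/h\rceil$
intervals of length at most $h$, and according to the first points of
$\mathcal N$ within distance $\delta$ of $S(t,v)$ and of $S(t,w)$. This produces
at most $n_0$ predictable sets. Lemma~\ref{lem4} applies to each of them, with
$2\eta$ in place of $\eta$. Therefore
\[
\Ex|E^n|\le4n_0\nu_1\eta^2\,\Pb(\Omega_0).
\]
Let $n\to\infty$. As $\Omega_0\in\cF_\tau$ is arbitrary, (a) follows with
$\nu=4n_0\nu_1$.

By (a), $\Ex|\{\rho^{-p}>s\}|\le\min\{T,\nu s^{-2/p}\}$. For $0<p<2$ this is
integrable over $s>0$, which proves (b). Finally, $\gamma(t,u(t))$ is
nonnegative a.e.\ and is at least $\rho(t)$ a.e.\ on $F_u$. So (c) follows from
(a) and Lemma~\ref{lem5} with $\eta_0=\infty$.
\end{proof}

\begin{rem}\label{rem}
The Borel property of $U$ was used only for measurable selection. For an
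arbitrary nonempty $U\subset\mathcal O$, the same proof gives
$\gamma(t,v(t))\ge0$ a.e.\ for each $v\in\Uad$. It also gives (a) and (b) along
each pair $v,w\in\Uad$, with the same $\nu$, if $\rho$ is taken to be
$\max\{\gamma(t,v(t)),\gamma(t,w(t))\}$ where this pair is linked and $\infty$
elsewhere. Part (c) is unchanged.
\end{rem}

\section{Sufficient conditions and examples}\label{sec6}
We keep assumptions (i)--(iii). For an arbitrary $u^*\in\Uad$, let $\rho_0$ be a
predictable version of
\[
\rho_0(t)=\inf\{\gamma(t,v):\ v\in U,\ v\ne u^*(t)\}.
\]

\begin{thm}\label{suff}
Let $u^*\in\Uad$ satisfy \eqref{mp}. Suppose that a.e.\ the norms of $S(t,v)$,
$\beta(t,v)$ and $D(t,v)$ are at most $R$ for all $v\in U$. There is $\nu_0>0$,
depending only on $R$ and the data, with the following property. If $\rho_0$
satisfies the margin estimate with a constant $\nu\le\nu_0$ at all levels
$\eta<\eta_0$, where $0<\eta_0\le\infty$, then
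\[
J(u)-J(u^*)\ge\frac1{6\sqrt\nu}\;\Ex\,|\{u\ne u^*\}|^{3/2}
\]
for every $u\in\Uad$ with $|\{u\ne u^*\}|\le\nu\eta_0^2$ a.s. In particular
$u^*$ is locally optimal. If $\eta_0=\infty$, it is the unique optimal control.
\end{thm}

\begin{proof}
The control $u$ is an $(R,T)$-variation on $F=\{u\ne u^*\}$. By H\"older's
inequality and \eqref{est1} with $p=3$,
\[
\Ex\int_F\ip{S(t,u)}{\xi}\,dt\le R\big(\Ex|F|^{3/2}\big)^{2/3}
\big(\Ex\,\bar\xi(T)^3\big)^{1/3}\le C_2\,\Ex|F|^{3/2},
\]
where $C_2>0$ depends only on $R$ and the data. Also $\gamma(t,u)\ge\rho_0(t)$
a.e.\ on $F$. Lemmas~\ref{lem2} and~\ref{lem5}, which do not use optimality, give
\[
J(u)-J(u^*)\ge\Big(\frac1{3\sqrt\nu}-C_2\Big)\Ex|F|^{3/2}.
\]
It suffices to take $\nu_0=(6C_2)^{-2}$.
\end{proof}

The necessary and the sufficient condition concern the same process under the
following hypothesis.
\begin{itemize}
\item[(L)] There is $(\cC,R)$ such that, a.e., the pair $(v,v)$ is linked for
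every $v\in U\setminus\{u^*(t)\}$.
\end{itemize}
Indeed, a linked pair never contains $u^*(t)$, so (L) implies $\rho=\rho_0$
a.e. It also implies the bounds required in Theorem~\ref{suff}. Thus, under (L)
and \eqref{mp}, a bound $O(\eta^2)$ for the left side of \eqref{margin} with
$r=\rho_0$, uniform in $\tau$ and $\omega$, is necessary for local optimality,
and a uniform bound $o(\eta^2)$ is sufficient.

Hypothesis (L) can sometimes be read from the coefficients alone. Suppose that
$U$ is finite, that $a$ and $\sigma$ do not depend on $v$, that $\ell$ depends
only on $v$, and that
\[
\big|\big((g(t,v)-g(t,v'))\cQ^{1/2}(t)\big)^*(\ell(v)-\ell(v'))\big|\ge c>0
\qquad(v\ne v').
\]
Then $S(t,v)=\ell(u^*(t))-\ell(v)$ takes finitely many values, $\beta$ and $D$
are bounded, and (L) holds for every admissible control.

The next statement says that, under (L), Theorem~\ref{main} characterizes
optimality up to multiplication of $\gamma$ by a constant.

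\begin{cor}
Let $u^*\in\Uad$ satisfy {\rm(L)}. The following are equivalent.
\begin{itemize}
\item[\rm(1)] Condition \eqref{mp} holds and, for some $\nu$, the process
$\rho_0$ satisfies the margin estimate with constant $\nu$ at all levels.
\item[\rm(2)] For some $\kappa\ge0$, the control $u^*$ minimizes
$J(u)+\kappa\,\Ex\int_0^T\gamma(t,u(t))\,dt$ over $\Uad$.
\end{itemize}
\end{cor}

\begin{proof}
Since $|\gamma|\le2\bar f+C(1+|x^*|)(1+|y^*|+\|Z^*\|_2)$, the mapping
$f+\kappa\gamma$ satisfies (iii). Replacing $f$ by $f+\kappa\gamma$ does not
change the data, the adjoint equation, $S$, $\beta$ or $D$. It multiplies
$\gamma$ and $\rho_0$ by $1+\kappa$, and so divides the margin constant by
$(1+\kappa)^2$. Hence (2) implies (1) by Theorem~\ref{main}, and (1) implies (2)
for large $\kappa$ by Theorem~\ref{suff}.
\end{proof}

In deterministic problems a bang-bang control switches at the zeros of its
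switching function. Under (L) this cannot happen in a regular way.

\begin{cor}
Let $U=\{v_0,v_1\}$, and let $u^*$ be locally optimal and satisfy {\rm(L)}. Put
$\varphi(t)=\gamma(t,v_0)-\gamma(t,v_1)$. Let $\tau\le\tau'\le T$ be stopping
times. Suppose that a.e.\ on $\{\tau<t<\tau'\}$ the switching function $\varphi$
agrees with a continuous semimartingale $\psi$ such that
\[
d\psi=\pi(t)\,dt+dm,\qquad|\pi|\le k,\qquad d\langle m\rangle\le k\,dt,
\]
where $m$ is a continuous martingale and $k>0$ is a constant. Then a.s.\ $\psi$
has no zero in $[\tau,\tau')$, and $u^*$ takes a single value at almost all
times of this interval.
\end{cor}

\begin{proof}
By \eqref{mp} and (L) we have $\rho=|\varphi|$ a.e., so Theorem~\ref{main}(b)
gives
\begin{equation}\label{inv}
\Ex\int_\tau^{\tau'}|\psi(t)|^{-1}dt<\infty .
\end{equation}
Let $\tau_0=\inf\{t\ge\tau:\psi(t)=0\}\wedge\tau'$ and
$\tau_s=(\tau_0+s)\wedge\tau'$. The function
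$\chi_\varepsilon(x)=\sqrt{x^2+\varepsilon^2}$ satisfies
$|\chi_\varepsilon'|\le1$ and $0\le\chi_\varepsilon''(x)\le1/|x|$. Moreover
$\chi_\varepsilon''(x)\to0$ as $\varepsilon\to0$ for $x\ne0$. By It\^o's formula,
\[
\Ex\big[\chi_\varepsilon(\psi(\tau_s))-\chi_\varepsilon(\psi(\tau_0))\big]
\le ks+\frac k2\,\Ex\int_\tau^{\tau'}\chi_\varepsilon''(\psi)\,dt .
\]
The last term tends to zero by \eqref{inv} and dominated convergence. Since
$\psi(\tau_0)=0$ on $\{\tau_0<\tau'\}$, we obtain
$\Ex[\,|\psi(\tau_s)|\one_{\{\tau_0<\tau'\}}]\le ks$. The Cauchy--Schwarz
inequality then gives
\[
\Pb(\tau_0+s<\tau')^2\le ks\;\Ex\big[\,|\psi(\tau_s)|^{-1}
\one_{\{\tau_0+s<\tau'\}}\big].
\]
Divide by $s$ and integrate. By \eqref{inv},
$\int_0^Ts^{-1}\Pb(\tau_0+s<\tau')^2\,ds<\infty$, which forces
$\Pb(\tau_0<\tau')=0$. So $\psi$ has a constant sign on $[\tau,\tau')$, and by
\eqref{mp} this sign determines $u^*$.
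\end{proof}

\begin{exa}[The exponents are sharp]\label{ex1}
Let $V=K=\R$ and $U=\{0,1\}$, and let $M=W$ be a Brownian motion. For a
continuous function $k\ge0$ consider
\[
dx=u\,dW,\quad x(0)=0,\qquad J(u)=\Ex\int_0^Tu(t)\big(k(t)-x(t)\big)\,dt .
\]
(By adding a constant coordinate to the state, one can write this problem with
$f=0$.) For $u^*=0$ the state and the adjoint processes vanish. Thus
$\gamma(t,1)=k(t)$, $S(t,1)=D(t,1)=1$ and $\beta=0$. Hypothesis (L) holds with
$\cC=\{1\}$ and $R=1$, and $\rho=k$.

Let $u\in\Uad$ and $F=\{u=1\}$. It\^o's formula and the submartingale property
of $|x|$ give
\[
\Ex|x(T)|^3=3\,\Ex\int_F|x|\,dt\le3\,\Ex\big[|F|\,|x(T)|\big].
\]
By H\"older's inequality, $\Ex|x(T)|^3\le3^{3/2}\,\Ex|F|^{3/2}$. Therefore
\begin{equation}\label{model}
\Ex\int_Fx\,dt\le\sqrt3\;\Ex|F|^{3/2}.
\end{equation}
Take $k(t)=3\sqrt{T-t}$. Then
$\int_Fk\,dt\ge\int_{T-|F|}^Tk\,dt=2|F|^{3/2}$, so $u^*=0$ is optimal. Here
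$|\{\rho\le\eta\}|=\eta^2/9$ for small $\eta$, and
$\int_0^T\rho^{-2}dt=\infty$. For $u=\one_{(T-\varepsilon,T]}$ we have
$\int_0^T\gamma(t,u)\,dt=2\varepsilon^{3/2}$. Hence none of the exponents in
Theorem~\ref{main} can be improved.
\end{exa}

\begin{exa}[A strict extremal that is excluded]
In the same problem take $k(t)=c(T-t)^s$, with any $c>0$ and $s>1/2$. For every
$t<T$ the value $0$ is the unique maximizer of the Hamiltonian. So $u^*=0$
satisfies the maximum principles of \cite{Alh12} and \cite{Peng90}. There is no
other maximizer and no nonzero tangent direction to $U$, so the second order
conditions of \cite{FZZ17,ZZ17} are void. However,
$|\{\rho\le\eta\}|=(\eta/c)^{1/s}$ for small $\eta$, and this is not
$O(\eta^2)$. By Theorem~\ref{main}, $u^*$ is not even locally optimal.
\end{exa}

\begin{exa}[Compactness is needed]
Let $V=K$ have orthonormal basis $(e_n)_{n\ge1}$. Let $M$ be a Wiener process
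with covariance $\cQ e_n=2^{1-n}e_n$, and let $T=1$ and $U=\{0,1\}$. For $t$ in
$I_n=(\frac1{n+1},\frac1n]$ put
\[
g(t,v)=v\,\ip{\cdot}{e_1}e_n,\qquad\ell(t,v)=-v\,e_n,\qquad f(t,v)=v\sqrt{3|I_n|}.
\]
Let $A,a,b,\sigma,x_0,G$ vanish. Applying \eqref{model} to $\ip{x}{e_n}$ on each
$I_n$ shows that $J\ge0$, so $u^*=0$ is optimal. At $v=1$ we have $\beta=0$ and
$|S|=\|D\|_2=|D^*S|=1$. But $\gamma(t,1)\le\sqrt3/n\le4t$ on $I_n$, so
$|\{\gamma(\cdot,1)\le\eta\}|\ge\eta/4$ for $\eta\le1$. Thus
Theorem~\ref{main}(a) fails if $\cC$ is allowed to be the unit ball of $K$.
\end{exa}

\section{Nonlinear equations in finite dimensions}\label{sec7}
Now let $V=K=\R^n$, and let the filtration be the augmented filtration of a
$d$-dimensional Brownian motion $W$. With $U$ and $\Uad$ as before, consider
\[
dx=B(t,x,u)\,dt+\sum_{k=1}^d\Sigma_k(t,x,u)\,dW_k,\qquad x(0)=x_0,
\]
\[
J(u)=\Ex\Big[\int_0^TL(t,x^u,u)\,dt+G(x^u(T))\Big].
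\]
We replace (i)--(iii) by the following assumption. The data now consist of $T$,
$n$, $d$ and the bounds in it.
\begin{itemize}
\item[(iv)] The mappings $B$, $\Sigma=(\Sigma_1,\dots,\Sigma_d)$ and $L$ are
$\mathcal P\otimes\mathcal B(\R^n\times U)$-measurable, and $G$ is
$\cF_T\otimes\mathcal B(\R^n)$-measurable. They are of class $C^4$ in $x$. Their
values at $x=0$ and their $x$-derivatives of orders $1$ to $4$ are uniformly
bounded.
\end{itemize}

Fix $u^*\in\Uad$. We need adjoint processes up to the third order. Higher order
adjoint equations were introduced by Zhang and Zhang \cite{ZZ17}, and we write
them as a single equation for a polynomial. Let $\Pi$ be the space of real
polynomials on $\R^n$ of degree at most $3$ that vanish at $0$, with a fixed
Euclidean norm. Let $\cT$ denote the Taylor polynomial of degree $3$ at $0$. For
$\Phi=B,\Sigma_k,L$ put
\[
\Phi^v(t,\zeta)=\Phi(t,x^*(t)+\zeta,v)-\Phi(t,x^*(t),u^*(t)).
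\]
For $Y\in\Pi$ and $Z=(Z_1,\dots,Z_d)\in\Pi^d$, define the following function of
$\zeta\in\R^n$:
\[
\cG^v(t,\cdot)=L^v+\ip{\nabla Y}{B^v}+\sum_{k=1}^d\Big(
\tfrac12\ip{\nabla^2Y\,\Sigma_k^v}{\Sigma_k^v}+\ip{\nabla Z_k}{\Sigma_k^v}\Big).
\]
Write $\cG^*=\cG^{u^*(t)}$. Since $\Phi^{u^*(t)}(t,0)=0$, the polynomial
$\cT\cG^*$ belongs to $\Pi$, and it is an affine function of $(Y,Z)$ with bounded
predictable coefficients. The $\Pi$-valued backward equation
\begin{equation}\label{poly}
dY=-\cT\cG^*\,dt+\sum_{k=1}^dZ_k\,dW_k,\qquad
Y(T)=\cT\big[G(x^*(T)+\cdot)-G(x^*(T))\big]
\end{equation}
therefore has a Lipschitz driver, and by \cite{PP90} it has a unique square
integrable solution. Its terminal value and its driver at $(Y,Z)=0$ are bounded.
It\^o's formula for $e^{ct}|Y(t)|^2$, with $c$ large, gives
\begin{equation}\label{bmo}
|Y(t)|^2+\Ex\Big[\int_t^T|Z|^2ds\ \Big|\ \cF_t\Big]\le C .
\end{equation}

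From now on $\cG^v$ is formed with this solution. Define $\beta$ and $D=\Delta$
as in \eqref{quant}, and put
\[
\Gamma^v=\cG^v-\cG^*,\qquad\gamma(t,v)=\Gamma^v(t,0),\qquad
S(t,v)=-\nabla_\zeta\Gamma^v(t,0).
\]
The terms of degrees one and two in \eqref{poly} are Peng's two adjoint
equations. With $p=\nabla Y(0)$, $q_k=\nabla Z_k(0)$ and $P=\nabla^2Y(0)$, where
$0$ stands for $\zeta=0$, we have
\[
\gamma(t,v)=L(t,x^*,v)-L(t,x^*,u^*)+\ip{p}{\beta}
+\sum_{k=1}^d\Big(\ip{q_k}{D_k}+\tfrac12\ip{PD_k}{D_k}\Big).
\]
So \eqref{mp} is now the maximum principle of \cite{Peng90}.

\begin{thm}
Suppose {\rm(iv)}, and let $u^*$ be locally optimal. Let $R\ge1$, let $\cC$ be
the closed ball of radius $R$ in $\R^n$, and add the requirement $|Z(t)|\le R$ to
the definition of a linked pair. Then all the conclusions of Theorem~\ref{main}
hold.
\end{thm}

\begin{proof}
Add the requirement $|Z|\le R$ on $F$ to the definition of an
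$(R,h)$-variation, and impose it on the set $E$ in the proof of
Lemma~\ref{lem3}. The arguments of Section~\ref{sec5} other than
Lemma~\ref{lem2} use the control problem only through \eqref{xi} and
\eqref{var}, and the dimension of the noise plays no role in them. Equation
\eqref{xi} holds with $A=0$, $M=W$ and $\cQ=\mathrm{id}$, because $B$ and
$\Sigma$ are Lipschitz in $x$. In particular Lemma~\ref{lem1} is available. It
remains to prove \eqref{var}.

Let $u$ be an $(R,h)$-variation on $F$ with $h\le h_0$. We have
$d\xi=B^{u}(t,\xi)\,dt+\sum_k\Sigma_k^{u}(t,\xi)\,dW_k$. Apply It\^o's formula to
the polynomial $Y(t)$ evaluated at $\xi(t)$. The stochastic integrals have mean
zero, by \eqref{bmo} and because $\bar\xi(T)$ has moments of all orders. Since
$\Gamma^{u(t)}=0$ off $F$, we obtain
\begin{equation}\label{nlincr}
\begin{aligned}
J(u)-J(u^*)={}&\Ex\int_F\Gamma^{u(t)}(t,\xi)\,dt
+\Ex\int_0^T(\cG^*-\cT\cG^*)(t,\xi)\,dt\\
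&+\Ex\big[G(x^u(T))-G(x^*(T))-Y(T)(\xi(T))\big].
\end{aligned}
\end{equation}
By Taylor's formula the last term is at most $C\,\Ex|\xi(T)|^4$. Moreover,
\begin{align*}
|(\cG^*-\cT\cG^*)(t,\zeta)|&\le C(1+|Z(t)|)\,|\zeta|^4,\\
|\Gamma^{u(t)}(t,\zeta)-\gamma(t,u)+\ip{S(t,u)}{\zeta}|
&\le C_R\big(|\zeta|^2+|\zeta|^4\big)\qquad\text{on }F .
\end{align*}
For $|\zeta|\le1$ these bounds follow from Taylor's formula, (iv) and
\eqref{bmo}. For $|\zeta|>1$ the left sides are at most $C(1+|Z(t)|)|\zeta|^3$
and $C_R|\zeta|^3$ respectively, because the coefficients are Lipschitz and $Y$
and the $Z_k$ have degree at most three.

By Fubini's theorem, optional projection and \eqref{bmo},
\[
\Ex\int_0^T|Z(t)|\,\bar\xi(t)^4\,dt
=\Ex\int_0^T\Ex\Big[\int_s^T|Z|\,dt\ \Big|\ \cF_s\Big]\,d\big(\bar\xi(s)^4\big)
\le C\,\Ex\,\bar\xi(T)^4 .
\]
Inserting these bounds into \eqref{nlincr} and using local optimality, we find
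\[
0\le\Ex\int_F\big(\gamma(t,u)-\ip{S(t,u)}{\xi}\big)\,dt
+C_R\,\Ex\big[\,|F|\,\bar\xi(T)^2+\bar\xi(T)^4\big].
\]
By the Cauchy--Schwarz inequality and \eqref{est1} with $p=4$, the last term is
at most $C_R\,\Ex|F|^2$. This proves \eqref{var} and the theorem.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alh09} A. Al-Hussein, Backward stochastic partial differential
equations driven by infinite dimensional martingales and applications,
Stochastics, 81 (2009), 601--626.
\bibitem{Alh12} A. Al-Hussein, Maximum principle for optimal control of
stochastic partial differential equations, arXiv preprint, February 2012.
\bibitem{BS12} J. F. Bonnans and F. J. Silva, First and second order necessary
conditions for stochastic optimal control problems, Appl. Math. Optim., 65
(2012), 403--439.
\bibitem{CWW18} E. Casas, D. Wachsmuth and G. Wachsmuth, Second-order analysis
and numerical approximation for bang-bang bilinear control problems, SIAM J.
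Control Optim., 56 (2018), 4203--4227.
\bibitem{CV77} C. Castaing and M. Valadier, Convex analysis and measurable
multifunctions, Lecture Notes in Math., 580, Springer, Berlin, 1977.
\bibitem{DM13} K. Du and Q. Meng, A maximum principle for optimal control of
stochastic evolution equations, SIAM J. Control Optim., 51 (2013), 4343--4362.
\bibitem{FZZ17} H. Frankowska, H. Zhang and X. Zhang, First and second order
necessary conditions for stochastic optimal controls, J. Differential
Equations, 262 (2017), 3689--3736.
\bibitem{FHT13} M. Fuhrman, Y. Hu and G. Tessitore, Stochastic maximum principle
for optimal control of SPDEs, Appl. Math. Optim., 68 (2013), 181--217.
\bibitem{Gy82} I. Gy\"ongy, On stochastic equations with respect to
semimartingales. III, Stochastics, 7 (1982), 231--254.
\bibitem{GK82} I. Gy\"ongy and N. V. Krylov, On stochastic equations with
respect to semimartingales. II. It\^o formula in Banach spaces, Stochastics, 6
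(1981/82), 153--173.
\bibitem{HLT26} Y. Hu, G. Liu and S. Tang, Vector- and operator-valued backward
stochastic equations with finite-variation drivers and a maximum principle for
singular stochastic control in infinite dimensions, arXiv:2610.01545, 2026.
\bibitem{Kar84} I. Karatzas, Gittins indices in the dynamic allocation problem
for diffusion processes, Ann. Probab., 12 (1984), 173--192.
\bibitem{LZZ18} Q. L\"u, H. Zhang and X. Zhang, Second order optimality
conditions for optimal control problems of stochastic evolution equations,
arXiv:1811.07337, 2018.
\bibitem{LZ14} Q. L\"u and X. Zhang, General Pontryagin-type stochastic maximum
principle and backward stochastic evolution equations in infinite dimensions,
SpringerBriefs in Mathematics, Springer, Cham, 2014.
\bibitem{MMT26} X. Ma, Q. Meng and S. Tang, New general maximum principles for
optimal control of stochastic differential equations with random jumps: a
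random field approach, arXiv:2612.33013, 2026.
\bibitem{MP80} M. M\'etivier and J. Pellaumail, Stochastic integration, Academic
Press, New York, 1980.
\bibitem{PP90} \'E. Pardoux and S. Peng, Adapted solution of a backward
stochastic differential equation, Systems Control Lett., 14 (1990), 55--61.
\bibitem{Peng90} S. Peng, A general stochastic maximum principle for optimal
control problems, SIAM J. Control Optim., 28 (1990), 966--979.
\bibitem{QW17} N. T. Qui and D. Wachsmuth, Stability for bang-bang control
problems of partial differential equations, arXiv:1707.03698, 2017.
\bibitem{Roz59} L. I. Rozonoer, L. S. Pontryagin's maximum principle in the
theory of optimum systems. I, Automat. Remote Control, 20 (1959), 1288--1302.
\bibitem{SW21} W. Stannat and L. Wessels, Peng's maximum principle for
stochastic partial differential equations, SIAM J. Control Optim., 59 (2021),
3552--3573.
\bibitem{ZZ15} H. Zhang and X. Zhang, Pointwise second-order necessary
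conditions for stochastic optimal controls, Part I: The case of convex control
constraint, SIAM J. Control Optim., 53 (2015), 2267--2296.
\bibitem{ZZ17} H. Zhang and X. Zhang, Pointwise second-order necessary
conditions for stochastic optimal controls, Part II: The general case, SIAM J.
Control Optim., 55 (2017), 2841--2875.
\bibitem{Zhou93} X. Y. Zhou, On the necessary conditions of optimal controls for
stochastic partial differential equations, SIAM J. Control Optim., 31 (1993),
1462--1478.
\end{thebibliography}

\end{document}
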